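# On the number of sources and terminals needed to force the characteristic of a sum-network

Claude

*Autonomous unpublished manuscript*

*Abstract*—Rai, Dey and Karandikar showed that for every finite set of primes, with product $M$, there is an acyclic network with $M+2$ sources and $M+2$ terminals in which vector linear coding delivers the sum of the sources exactly when the characteristic lies in that set. We show that $O((\log M)^{1/4})$ sources and terminals suffice, in a network of depth at most five. Among networks of any fixed depth $D\ge 5$, this is optimal within a factor $O((\log\log M)^{1/4})$ for almost every set consisting of one prime, however large the block length. In the same setting, scalar codes need $(\log M)^{1/2-o(1)}$ sources or terminals. The lower bound for vector codes rests on a sparsification theorem: every vector linearly solvable network with $m$ sources, $n$ terminals and depth $D$ has a vector linearly solvable subnetwork with $O(m^2n^2D^3)$ edges. The dependence on $m$ and $n$ is best possible.

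## I. INTRODUCTION

Network coding, introduced by Ahlswede et al. [1], lets the nodes of a network combine the messages they receive. For multicast, linear codes over any sufficiently large field are optimal [2], [3], so the characteristic of the field plays no role. With general demands it does. Dougherty, Freiling and Zeger [4] showed that scalar linear solvability can express any system of integer polynomial equations.

In a *sum-network*, every terminal demands the sum of all the source messages. Ramamoorthy [5] proved that connectivity suffices for this when there are at most two sources or at most two terminals. With three of each, the characteristic is still irrelevant to vector linear solvability, by the results of Shenvi and Dey [6]. Rai, Dey and Karandikar [7] showed that larger sum-networks can single out any finite set $\mathcal P$ of characteristics. Their network has $M+2$ sources and $M+2$ terminals, where $M$ is the product of the primes in $\mathcal P$.

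Rai and Dey [8] later transferred the theorem of [4] to sum-networks. Applied to equations that build $M$ by repeated doubling, this makes the number of sources and terminals polynomial in $\log M$, with separate terminals for each equation. Tripathy and Ramamoorthy [9] and Das and Rai [10] constructed sum-networks whose capacity or linear capacity depends on the characteristic. The work [9] also considers how few sources and terminals can realize a given capacity.

A lower bound on the number of sources and terminals must deal with networks whose interior is arbitrarily large. For acyclic multicast, Langberg, Sprintson and Bruck [11] bounded the number of coding nodes needed in terms of the rate and the number of terminals. For general demands there is the further difficulty of an unrestricted block length. Indeed, vector linear solvability is undecidable [12].

In this paper, we reduce the number of sources and terminals in the theorem of [7] to $O((\log M)^{1/4})$. For networks of bounded depth, we show that the exponent $1/4$ is optimal, and we find the trade-off with the block length up to a factor $O(\sqrt{\log\log M})$. One might expect the exponent $1/2$, since $m$ sources and $n$ terminals impose only $mn$ matrix equations. At bounded depth, this is the correct exponent for scalar codes. With vector codes, however, a single equation can read $mn$ bits from the wiring of the network. All our results concern linear codes of rate one, and the lower bounds weaken as the depth grows.

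Section II fixes the model. Section III gives the construction and then the lower bounds. Section IV describes what remains open.

## II. SYSTEM MODEL

A network $\mathcal N$ is a finite directed acyclic graph with edge set $E$ and nonempty disjoint sets of sources and terminals. Sources have no incoming edges, and terminals have no outgoing edges. Parallel edges are allowed, although our construction has none. The *depth* is the number of edges on a longest path. A *subnetwork* is obtained by deleting edges. Logarithms are to base 2.

In a linear code of block length $N$ over a field $F$, each source $s$ holds a message $X_s\in F^N$ and each edge $e$ carries a message $Y_e\in F^N$. An edge leaving a source carries a linear function of the source message. Every other edge carries a linear function of the messages entering its tail. Each terminal $t$ outputs a linear function of its incoming messages. This output has the form
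$$\sum_s G(s,t)X_s,$$
and we call the $N\times N$ matrix $G(s,t)$ the *gain* of the pair $(s,t)$. The code is a *solution* if every gain is the identity matrix $I$. It is *scalar* if $N=1$.

Following [7], let $\mathcal P(\mathcal N)$ be the set of primes $p$ such that $\mathcal N$ has a solution of some block length over some finite field of characteristic $p$. A code has finitely many coefficients, so one may equally use the algebraic closure $\overline{\mathbb F}_p$. One may also insist on $\mathbb F_p$, since a solution of block length $N$ over $\mathbb F_{p^f}$ is a solution of block length $fN$ over $\mathbb F_p$. If $\mathcal N'$ is a subnetwork of $\mathcal N$, then $\mathcal P(\mathcal N')\subseteq\mathcal P(\mathcal N)$.

## III. RESULTS

We begin with the parts from which our networks are built.

A *partial network* is a network in which some source-terminal pairs, each joined by a path, are declared *checked*. A solution of a partial network is a code with gain $I$ at every checked pair. Its *completion* is obtained by adding an edge from $s$ to $t$ for every unchecked pair $(s,t)$. Such an edge changes $G(s,t)$ arbitrarily and affects no other gain. Hence a partial network and its completion are solvable over the same fields and with the same block lengths.

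A *bottleneck* on given sets of sources and terminals consists of a new edge $(u,v)$, an edge from each of the sources to $u$, and an edge from $v$ to each of the terminals. It contributes $\gamma_t\alpha_s$ to $G(s,t)$, where the matrices $\alpha_s$ and $\gamma_t$ are chosen freely. The networks of [7] are completions of partial networks made of bottlenecks.

Let $(s_1,t_1),\dots,(s_r,t_r)$ be pairs with distinct sources, where $1\le r\le3$. A *copier* attached to these pairs has new terminals $y,y'$ and new sources $z_1,\dots,z_r$. It consists of a main bottleneck on $\{s_1,\dots,s_r\}$ and $\{y,y'\}$ and, for each $i$, a bottleneck on $\{s_i,z_i\}$ and $\{t_i,y\}$. For each $i$, we check the pairs
$$(s_i,y'),\quad (s_i,y),\quad (z_i,y),\quad (z_i,t_i).$$

The checks at $(s_i,y')$ force the matrices $\alpha_{s_i}$ of the main bottleneck to be equal. That bottleneck therefore contributes the same matrix, say $I-A$, to every $(s_i,y)$. The $i$th bottleneck must then contribute $A$ to $(s_i,y)$. The checks at $z_i$ force its matrices $\gamma_y$ and $\gamma_{t_i}$ to be equal, so it contributes $A$ to $(s_i,t_i)$ as well.

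Every $A$ can occur. Take $\gamma_y=I-A$ in the main bottleneck, $\alpha_{s_i}=A$ in the others, and $I$ for all remaining matrices. Thus a copier adds one common, arbitrary matrix to the gains of its $r$ pairs. Every other pair that it affects contains one of its new nodes.

We next describe the systems of equations that we shall turn into networks. The unknowns are square matrices of a common size. An *elementary equation* has one of the forms
$$A=I,\qquad C=A+B,\qquad C=AB,$$
where the unknowns need not be distinct. Some unknowns $U_0,\dots,U_{a-1}$ and $V_0,\dots,V_{b-1}$ are distinguished. A *pattern equation* has the form
$$W=\sum_{(g,h)\in\Pi}V_hZ_{gh}U_g, \tag{1}$$
where $\Pi\subseteq\{0,\dots,a-1\}\times\{0,\dots,b-1\}$ and the unknowns $Z_{gh}$ occur nowhere else in the system.

Simulating elementary equations by gadgets is the classical method of von Staudt; see [4] for networks and [13] for matrix unknowns. In the next lemma, however, each equation costs only a bounded number of source-terminal *pairs*, even if it is a pattern equation with $mn$ terms.

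*Lemma 1:* For every $\kappa$ there is a constant $c$ with the following property. Let $1\le a\le n$ and $1\le b\le m$. Consider a system of at most $\kappa mn$ elementary equations and exactly $2mn$ pattern equations. Then there is a network of depth at most five, with at most $cm$ sources and $cn$ terminals, such that for every $F$ and $N$, the network has a solution of block length $N$ over $F$ if and only if the system has a solution in $N\times N$ matrices over $F$. Moreover, each unknown $Z_{gh}$ of each pattern equation has its own edge, and deleting this edge amounts to imposing $Z_{gh}=0$.

**Proof:** We build a partial network with $O(mn)$ sources and terminals, and then merge most of them. Every source or terminal described as new is used only as stated.

First we explain how to *supply* an unknown $A$ to a list of $w$ pairs. This means adding either $A$ or $I-A$, as prescribed, to the gain of each pair. Take $2w$ copiers and $2w-1$ checked pairs, each consisting of a new source and a new terminal. Attach copiers $i$ and $i+1$ to the $i$th new pair. The checks say precisely that the values of the copiers are $A,I-A,A,I-A,\dots$ for some $A$. Attach the $j$th pair of the list to copier $2j-1$ or copier $2j$, according to the value prescribed. Each copier is then attached to at most three pairs, with distinct sources. We use one such chain for each unknown other than the $Z_{gh}$.

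For an equation $A=I$, take a checked pair of new nodes and supply $A$ to it. For $C=A+B$, take a checked pair of new nodes and supply $A$, $B$ and $I-C$ to it.

For $C=AB$, take a bottleneck on new sources $s,s'$ and new terminals $t,t'$, and check all four pairs. Supply $I-A$ to $(s,t')$, $I-B$ to $(s',t)$ and $I-C$ to $(s',t')$. The checks become
$$\gamma_t\alpha_s=I,\qquad \gamma_{t'}\alpha_s=A,\qquad \gamma_t\alpha_{s'}=B,\qquad \gamma_{t'}\alpha_{s'}=C .$$
The first gives $\alpha_s\gamma_t=I$, and so $C=AB$. Conversely, if $C=AB$, the checks hold with $\alpha_s=\gamma_t=I$, $\gamma_{t'}=A$ and $\alpha_{s'}=B$.

For the pattern equations, introduce *special* sources $\rho_i,\rho_i'$ for $1\le i\le m$ and *special* terminals $\omega_j,\omega_j'$ for $1\le j\le 2n$. We add two families of bottlenecks.

- For each $i$ and $g$, the *reader* $(i,g)$ is a bottleneck on $\{\rho_i,\rho'_i\}$ and a new terminal $t$. Check both pairs, and supply $I-U_g$ to $(\rho_i,t)$. These checks can be met exactly when $\alpha_{\rho_i'}$ is invertible and $\alpha_{\rho_i}=\alpha_{\rho_i'}U_g$.
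- For each $j$ and $h$, the *writer* $(j,h)$ is a bottleneck on a new source $s$ and $\{\omega_j,\omega_j'\}$. Check both pairs, and supply $I-V_h$ to $(s,\omega_j)$. These checks can be met exactly when $\gamma_{\omega_j'}$ is invertible and $\gamma_{\omega_j}=V_h\gamma_{\omega_j'}$.

Index the pattern equations by the pairs $(i,j)$, and suppose that (1) has index $(i,j)$. For every $(g,h)\in\Pi$, add an edge from the node $v$ of reader $(i,g)$ to the node $u$ of writer $(j,h)$. The paths through this edge go only from $\{\rho_i,\rho'_i\}$ to $\{\omega_j,\omega'_j\}$. If the edge passes on the reader's message multiplied by $\zeta$, its contribution to $G(\rho_i,\omega_j)$ is
$$V_h\bigl(\gamma_{\omega'_j}\,\zeta\,\alpha_{\rho'_i}\bigr)U_g .$$
The matrix in parentheses ranges over all matrices as $\zeta$ does, and we identify it with $Z_{gh}$. Check $(\rho_i,\omega_j)$ and supply $I-W$ to it. This check is exactly (1). No other pair of special nodes is checked. The partial network is now equivalent to the system, and its depth is at most five.

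It remains to merge nodes, which we do by a form of harmonious colouring [14]. Call a source and a terminal *neighbours* if a path joins them. Suppose that we identify some sources with pairwise disjoint sets of neighbours. Each neighbouring pair of the new network comes from exactly one such pair of the old network. The coefficients on different edges are chosen independently, so the gains and the checks are unchanged. The same holds when we identify terminals with pairwise disjoint sets of neighbours.

Call the sources and terminals that are not special *ordinary*. Since $a\le n$ and $b\le m$, there is an integer $\Delta$, depending only on $\kappa$, such that:

- there are at most $\Delta mn$ ordinary sources;
- each ordinary source or terminal has at most $\Delta$ neighbours;
- each special source has at most $\Delta n$ neighbours, and each special terminal has at most $\Delta m$.

Colour the ordinary sources one at a time, using each colour at most $n$ times and giving different colours to sources with a common neighbour. At any step, at most $\Delta m$ colours are exhausted and at most $\Delta^2m$ are excluded by common neighbours. So $(\Delta^2+\Delta)m+1$ colours suffice. Identify the sources of each colour.

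Every source now has at most $\Delta n$ neighbours. An ordinary terminal therefore shares a neighbour with at most $\Delta^2n$ others. Colour the ordinary terminals with $\Delta^2n+1$ colours so that terminals with a common neighbour differ, and identify the terminals of each colour. The completion of the resulting partial network has all the stated properties. □

We can now give the construction.

*Theorem 2:* There is an absolute constant $c_0$ with the following property. Let $\mathcal P$ be a finite set of primes with product $M$. Let $m,n,N$ be positive integers such that $N\le\max(m,n)$ and
$$\log M<mn\cdot\min(m,N)\cdot\min(n,N).$$
Then there is a network $\mathcal N$ of depth at most five, with at most $c_0m$ sources and $c_0n$ terminals, such that $\mathcal P(\mathcal N)=\mathcal P$. It has a solution of block length $N$ over every field whose characteristic is in $\mathcal P$.

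**Proof:** Put $a=\min(n,N)$ and $b=\min(m,N)$. We write down a system to which Lemma 1 applies.

The first group of equations describes matrix units by means of two shifts, in the spirit of [15]. Its unknowns are $Q,R,S$ and $U_h,V_h$ for $0\le h<N$:
$$U_0=V_0=Q,\qquad Q^2=Q,\qquad QS=RQ=0, \tag{2a}$$
$$V_{h+1}=SV_h,\qquad RV_{h+1}=V_h,\qquad U_{h+1}=U_hR\qquad(0\le h<N-1), \tag{2b}$$
$$\sum_{h<N}V_hU_h=I. \tag{2c}$$

The second group stores the binary digits of $M$. Since $M<2^{abmn}$, there are sets $\Pi_k\subseteq\{0,\dots,a-1\}\times\{0,\dots,b-1\}$, for $0\le k<mn$, such that
$$M=\sum_{k<mn}\ \sum_{(g,h)\in\Pi_k}2^{\,g+ah+abk}.$$
Let $\Pi'_k$ be the complement of $\Pi_k$. For each $k$, impose
$$W_k=\sum_{(g,h)\in\Pi_k}V_hZ^{(k)}_{gh}U_g,\qquad W'_k=\sum_{(g,h)\in\Pi'_k}V_hZ^{(k)}_{gh}U_g, \tag{3a}$$
$$W_k+W_k'=\Bigl(\sum_{h<b}V_h\Bigr)\Bigl(\sum_{g<a}U_g\Bigr). \tag{3b}$$
The last equation is
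$$\Bigl(\sum_{h<b}2^{ah}U_h\Bigr)\Bigl(\sum_{k<mn}2^{abk}W_k\Bigr)\Bigl(\sum_{g<a}2^gV_g\Bigr)=0. \tag{4}$$

There are $2mn$ pattern equations in (3a). With auxiliary unknowns, the rest can be written as $O(mn)$ elementary equations. Indeed, $N\le mn$, and the condition $A=0$ is the same as $A=A+A$. The matrices $2I$, $2^aI$ and $2^{ab}I$ are reached from $I$ in $ab\le mn$ doublings, after which Horner's rule evaluates the three sums in (4). Let $\mathcal N$ be the network given by Lemma 1.

Suppose that the system has a solution over $F$ in matrices of any size. By (2a) and (2b), $U_gV_h=QR^gV_h$. For $g=h$ this is $Q^2=Q$. For $g<h$ it is $QSV_{h-g-1}=0$. For $g>h$ it is $QR^{g-h}Q=0$. Hence
$$U_gV_h=\delta_{gh}Q. \tag{5}$$
Also $Q\ne0$, since otherwise every $V_h$ would vanish, contrary to (2c).

Let $g<a$ and $h<b$. By (3b) and (5),
$$U_h(W_k+W'_k)V_g=Q. \tag{6}$$
By (3a) and (5), $U_hW_kV_g=0$ when $(g,h)\notin\Pi_k$, and $U_hW'_kV_g=0$ when $(g,h)\in\Pi_k$. So $U_hW_kV_g$ equals $Q$ for $(g,h)\in\Pi_k$ and $0$ otherwise. Equation (4) now reads $MQ=0$. Thus $M=0$ in $F$, and the characteristic of $F$ is in $\mathcal P$.

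Conversely, let the characteristic be in $\mathcal P$. Let $E_{gh}$, for $0\le g,h<N$, be the $N\times N$ matrix units. Take
$$Q=Z^{(k)}_{gh}=E_{00},\qquad U_g=E_{0g},\qquad V_h=E_{h0},\qquad S=\sum_{h<N-1}E_{h+1,h},\qquad R=S^{\mathsf T},$$
and define $W_k$ and $W'_k$ by (3a). Then (2) and (3) hold, and the left side of (4) is $MQ=0$. □

For $M\ge 2$, three choices of parameters are worth recording: $m=n=N$; then $m=1$ with $N=n$; and finally $m=n$ with $N=1$.

*Corollary 3:* Every nonempty finite set of primes, with product $M$, equals $\mathcal P(\mathcal N)$ for networks $\mathcal N$ of depth at most five with

1. $O((\log M)^{1/4})$ sources and terminals;
2. $O(1)$ sources and $O((\log M)^{1/2})$ terminals;
3. $O((\log M)^{1/2})$ sources and terminals, and a scalar solution over every field whose characteristic is in the set.

We turn to lower bounds. Here it is convenient to let each edge $e$ carry a vector of an arbitrary length $r_e\ge0$, called its *width*, while the source messages and the outputs keep length $N$. A *relaxed solution* is such a linear code with all gains equal to $I$. If every width is at most $N$, padding with zeros turns it into a solution.

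*Lemma 4:* Let a network have $m$ sources, $n$ terminals and depth $D$. Given a relaxed solution over an algebraically closed field, there is another, with the same $N$ and no width increased, whose widths satisfy
$$\sum_{e\in E}(r_e/N)^2\le 2mnD. \tag{7}$$

**Proof:** Among the relaxed solutions in which no width is increased, choose one of least total width. The *level* of an edge is the number of edges on a longest path ending with it. There are $D$ levels, and no path contains two edges of the same level. Fix a level $\Lambda$ and put $d=\sum_{e\in\Lambda}r_e^2$. It suffices to show that $d\le2mnN^2$.

For each $e\in\Lambda$, replace the message $Y_e$ by $(I+Z_e)Y_e$, where $Z_e$ is an $r_e\times r_e$ matrix. No path meets $\Lambda$ twice, so the change in the gains is linear in the block diagonal matrix $Z=\bigoplus_{e\in\Lambda}Z_e$. The gains have $mnN^2$ entries in all. The matrices $Z$ that leave them unchanged therefore form a vector space $\mathcal Z$ with
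$$\dim\mathcal Z\ge d-mnN^2. \tag{8}$$

Suppose that some $Z\in\mathcal Z$ has a nonzero eigenvalue. After scaling $Z$, some $I+Z_e$ is singular, and so it factors through a space of dimension $r_e-1$. Applying one factor at the tail of $e$ and the other at its head reduces the width of $e$. This contradicts our choice, so every member of $\mathcal Z$ is nilpotent.

We finish with the standard trace argument for spaces of nilpotent matrices [16]. Let $\sigma(Z)$ be the sum of the principal $2\times2$ minors of $Z$. In every characteristic,
$$\sigma(Z+Z')=\sigma(Z)+\sigma(Z')+\operatorname{tr}Z\,\operatorname{tr}Z'-\operatorname{tr}(ZZ').$$
Both $\sigma$ and the trace vanish on nilpotent matrices, so $\operatorname{tr}(ZZ')=0$ for all $Z,Z'\in\mathcal Z$. This bilinear form is nondegenerate on the $d$-dimensional space of block diagonal matrices. Hence $\dim\mathcal Z\le d/2$, and (8) gives $d\le2mnN^2$. □

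Lemma 4 limits the number of heavily used edges, but it leaves any number of lightly used ones. The next theorem removes most of these with no loss of rate.

*Theorem 5:* Let $\mathcal N$ have $m$ sources, $n$ terminals and depth $D$, and let $p\in\mathcal P(\mathcal N)$. Then $p\in\mathcal P(\mathcal N')$ for a subnetwork $\mathcal N'$ with at most $305\,m^2n^2D^3$ edges.

**Proof:** We work over $\overline{\mathbb F}_p$. By Lemma 4, there is a relaxed solution, of some block length $N$, whose widths satisfy $r_e\le N$ and (7). Call it the *reference solution*.

Number the edges and give the $i$th edge the cost $2^i$, so that different sets of edges have different costs. Let $T\subseteq E$. A *start* is a source or the head of an edge of $T$. An *end* is a terminal or the tail of an edge of $T$. For each start and end that are joined by a path, possibly empty, using no edge of $T$, select the cheapest such path. Let $H(T)$ consist of $T$ and the edges of the selected paths. Then
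$$|H(T)|\le |T|+D(|T|+m)(|T|+n). \tag{9}$$
Consistent choices of shortest paths of this kind are familiar from distance preservers [17]. We need two properties of $H(T)$.

*(i) If $T\subseteq T'$, then $H(T)\subseteq H(T')$.*

Take a path selected for $T$, and cut it into pieces by removing its edges in $T'$. Each piece runs from a start to an end of $T'$. It is the cheapest path between its endpoints that avoids $T$, since otherwise the whole path could be made cheaper. It avoids $T'$, so it is also the cheapest path between them that avoids $T'$. Hence it is selected for $T'$.

*(ii) There is a relaxed solution of block length $N$ that satisfies (7), has width zero outside $H(T)$, and has width at most $r_e$ on each $e\in T$.*

In the reference solution, consider the message on an edge of $T$, or the output of a terminal. Expand it backwards through the edges outside $T$. This expresses it as a linear function of source messages and messages on edges of $T$. Each of these is available at a start that is joined to the corresponding end by a path avoiding $T$.

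Now use only the edges of $H(T)$, and let each edge of $H(T)\setminus T$ forward everything available at its tail. The selected paths deliver all the messages just described. By induction in topological order, every edge of $T$ can carry its reference message and every terminal can produce its reference output. Applying Lemma 4 to this relaxed solution gives (ii).

The solution in (ii) may overload the edges outside $T$. We correct this by time-sharing, enlarging $T$ as time passes. Put
$$T_0=\{e: r_e>N/2\}.$$
By (7), $|T_0|\le8mnD$.

At stage $j=0,1,\dots$, take the relaxed solution given by (ii) for $T_j$, and denote its widths by $N\lambda_e^{(j)}$. We run it for a time $\theta_j$. The *load* of $e$ after this stage is $\sum_{i\le j}\theta_i\lambda^{(i)}_e$. Choose $\theta_j$ as large as possible subject to two conditions: the total time $\theta_0+\dots+\theta_j$ is at most $1$, and every edge outside $T_j$ has load at most $1/2$.

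If the total time is $1$, stop. Otherwise, obtain $T_{j+1}$ by adding to $T_j$ all outside edges whose load has reached $1/2$. There is at least one such edge, so the process stops at some stage $J$. All the $\theta_j$ are rational.

Every final load is at most $1$:

- An edge of $T_0$ has $\lambda^{(j)}_e\le r_e/N\le1$ throughout.
- An edge outside $T_J$ has load at most $1/2$.
- An edge of $T_J\setminus T_0$ has load $1/2$ when it is added, and afterwards $\lambda^{(j)}_e\le r_e/N\le1/2$.

Choose a positive integer $K$ such that every $K\theta_j$ is an integer. Split each source message into $K$ blocks of length $N$, and use the $j$th relaxed solution on $K\theta_j$ of them. Every edge then has total width at most $KN$. This gives a solution of block length $KN$, and by (i) it uses only $H(T_J)$.

It remains to bound $|T_J|$. An edge of $T_J\setminus T_0$ has final load at least $1/2$. Since $\sum_j\theta_j=1$, the Cauchy–Schwarz inequality gives $\sum_j\theta_j(\lambda_e^{(j)})^2\ge1/4$ for such an edge. Summing and using (7) at each stage, we get
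$$\tfrac14|T_J\setminus T_0|\le\sum_j\theta_j\sum_e(\lambda_e^{(j)})^2\le2mnD .$$
Thus $|T_J|\le16mnD$. By (9),
$$|H(T_J)|\le16mnD+D(17mnD)^2\le305\,m^2n^2D^3. \qquad\square$$

The proof of Theorem 2 shows that the factor $m^2n^2$ cannot be improved.

*Corollary 6:* For $mn\ge2$, there is a network of depth at most five, with at most $c_0m$ sources and $c_0n$ terminals, which has a solution, while every subnetwork that has a solution has at least $m^2n^2$ edges.

**Proof:** Use the network of Theorem 2 with $\mathcal P=\{2\}$ and $N=\max(m,n)$. Its system has $m^2n^2$ unknowns $Z_{gh}^{(k)}$. By (3a), (5) and (6), every solution of the system satisfies $QZ^{(k)}_{gh}Q=Q\ne0$. By Lemma 1, none of the corresponding edges can be deleted. □

We now obtain the lower bounds by counting.

*Theorem 7:* Let $x$ be sufficiently large, and put $\ell=\log x/(5\log\log x)$. The following holds for all primes $p\le x$, with at most $\sqrt x$ exceptions. If a network $\mathcal N$ with $m$ sources, $n$ terminals and depth $D$ has $\mathcal P(\mathcal N)=\{p\}$, then
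$$305\,m^2n^2D^3>\ell. \tag{10}$$
If it has a solution of block length $N$ over a finite field, then also
$$mnN^2D>\ell. \tag{11}$$

**Proof:** Put $L=\lfloor\ell\rfloor$. Call $p$ *exceptional* if $\mathcal P(\mathcal N')=\{p\}$ for some network $\mathcal N'$ with at most $L$ edges. No source or terminal of such a network is isolated, and other isolated nodes are irrelevant. We may therefore take its node set to be $\{1,\dots,2L\}$.

The network is then described by a list of at most $L$ ordered pairs, together with a marking of each node as a source, a terminal or neither. So the number of exceptional primes is at most
$$(4L^2+1)^L\,3^{2L}\le(7L)^{2L}\le\sqrt x,$$
where the last step uses $7L\le\log x$ for large $x$.

Let $p$ be a prime that is not exceptional, and let $\mathcal P(\mathcal N)=\{p\}$. Every subnetwork $\mathcal N'$ with a solution in characteristic $p$ has $\mathcal P(\mathcal N')=\{p\}$, and so has more than $\ell$ edges. Theorem 5 now gives (10).

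For (11), take a minimal subnetwork with a solution of block length $N$ over the given field. Multiply the message on each edge $e$ of one level by a scalar $1+z_e$. As in Lemma 4, the change in the gains is linear in $(z_e)$. If the level had more than $mnN^2$ edges, some nonzero vector $(z_e)$ would leave the gains unchanged. After scaling it, some $z_e$ equals $-1$, and that edge can be deleted. This contradicts minimality. Hence the subnetwork has at most $mnN^2D$ edges, which gives (11). □

Let $\nu_D(p)$ be the least value of $\max(m,n)$ over all networks of depth at most $D$ with $\mathcal P(\mathcal N)=\{p\}$. Let $\nu_{D,N}(p)$ be the same minimum over those that have a solution of block length at most $N$ in characteristic $p$. For $D\ge3$, the networks of [7] show that both are at most $p+2$.

*Corollary 8:* Fix $D\ge5$. There are constants $c_1,c_2>0$ such that, for all primes $p$ outside a set of relative density zero,
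$$c_1\Bigl(\frac{\log p}{\log\log p}\Bigr)^{1/4}\le\nu_D(p)\le c_2(\log p)^{1/4}.$$
For the same primes and every $N\ge1$,
$$\frac{c_1\,\mu}{\sqrt{\log\log p}}\le\nu_{D,N}(p)\le c_2\,\mu,\qquad\text{where }\ \mu=\max\Bigl\{(\log p)^{1/4},\ \frac{\sqrt{\log p}}{N}\Bigr\}.$$

**Proof:** For the upper bound on $\nu_{D,N}(p)$, apply Theorem 2 with $m=n=\lfloor\mu\rfloor+1$ and block length $\min(m,N)$. The upper bound on $\nu_D(p)$ is Corollary 3.

For the lower bounds, apply Theorem 7 with $x=2^k$ to the primes between $2^{k-1}$ and $2^k$, for each large $k$. In all, $O(\sqrt x)$ primes up to $x$ are excluded, whereas the number of primes up to $x$ is of order $x/\log x$. □

## IV. DISCUSSION

At any fixed depth $D\ge5$, forcing a typical characteristic $p$ takes $(\log p)^{1/4+o(1)}$ sources and terminals with vector linear codes, and $(\log p)^{1/2+o(1)}$ if a scalar solution is required. Unequal numbers of sources and terminals give no better exponent for their product. Theorem 2 achieves a product of order $\sqrt{\log p}$ however it is divided between the two sides, and (10) matches this up to a factor $O(\sqrt{\log\log p})$.

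By (10), the exponent $1/4$ remains optimal when the depth grows as $(\log p)^{o(1)}$. We have not proved any lower bound that is independent of the depth. The depth enters essentially in Lemma 4, since a long path may consist entirely of fully used edges. It would be interesting to know whether the number of coding nodes needed for a vector linear solution is bounded by a function of $m$ and $n$ alone. Removing the $\log\log p$ factors in Corollary 8, and treating nonlinear codes, are also left open.
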